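# A Short Correctness Proof for the Enumeration of Maximally Frequent Ordered Wildcard Tree Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract:** Miyahara, Suzuki, Shoudai, Uchida and Kuboyama gave an algorithm that lists all maximally frequent ordered wildcard tree patterns. We give a short, self-contained proof of its correctness in their setting, where patterns have at least two vertices and the wildcard stands for a decidable proper subset of the edge labels. The proof regards each data tree as a pattern and shows that matching is reachability under the four replacements that the algorithm already uses. The same fact yields short proofs that their two optimization problems are NP-complete, where membership in NP for the variable-size problem assumes a polynomial-time label test. It also gives the correctness of their algorithm for patterns with tags and keywords, under their assumptions on the labels.

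**Keywords:** ordered tree pattern, enumeration algorithm, maximal frequency, rewriting

## 1. Introduction

A collection of XML documents or parse trees can be summarized by a pattern that many of its members share. A very general pattern is shared by almost all trees and says little about them. The informative patterns are those that are frequent and cease to be so when they are made more specific.

Miyahara et al. [6] studied this question for *wildcard tree patterns*. These are rooted ordered trees built from wildcard edges, each standing for one labeled edge, and variables, each standing for a whole tree. Their main theorem [6, Theorem 3] states that the algorithm GEN-MFOWTP outputs exactly the maximally frequent patterns. Maximality is defined by comparing the language of a pattern with those of all other patterns, whereas the algorithm tries only four replacements at each variable.

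In this paper we give a simpler proof of that theorem, for the same algorithm and under the same assumptions. The proof in Ref. [6] first characterizes language inclusion by substitutions, which requires composing substitutions along an isomorphism. It then analyzes the bindings of a substitution by cases. Two further facts are used there without argument: rightmost expansion shrinks the language, and every larger binding factors through one of the test replacements.

We instead associate a pattern $\widehat T$ with each data tree $T$, write $\to$ for one test replacement, and prove the single equivalence

$$\pi \text{ matches } T \iff \pi\to^*\widehat T .$$

Substitutions then need not be composed, since derivations can be concatenated. Bindings need not be factored, since a nonempty derivation has a first move. The only combinatorial ingredient is that attaching a leaf is one move, and this observation also justifies the pruning in the algorithm. As applications, we reprove the other three theorems of Ref. [6] under the assumptions noted in the abstract.

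Several ingredients come from earlier work. The algorithm, the four replacements, and the test tree whose labels distinguish variables from edges are taken from Ref. [6], which extends Ref. [5]. Suzuki et al. used local refinement of variables to find minimally generalized patterns [10], gave an efficient matching algorithm [11], and later treated height-constrained variables [9]. Generating a generality order by elementary steps is the idea behind Shapiro's refinement operators [8]. Rightmost expansion is due to Refs. [1], [7], [12], and the bracket notation for trees is classical. Our hardness proofs use the trees of height two with which Komoto, Kurita and Ono [4, Section 3.2] encode independent sets as common subtrees. We add a size parameter to their construction and transfer it to patterns.

Section 2 fixes the notation. Section 3 recalls the algorithm and proves the main theorem. Sections 4 and 5, on which that proof does not depend, treat the optimization problems and the patterns with tags and keywords. Section 6 gives a summary.

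## 2. Preliminaries

### 2.1 Ordered Wildcard Tree Patterns

Let $\Lambda$ be a finite or infinite set of words, and let $\Lambda_?\subsetneq\Lambda$ be the set of words for which the wildcard stands. Fix $a\in\Lambda\setminus\Lambda_?$. A *tree* is a finite rooted ordered tree with edge labels in $\Lambda$. Isomorphic objects are identified.

**Definition 1** A *wildcard tree pattern*, or *pattern*, is a finite rooted ordered tree in which each parent–child *link* is either a *wildcard edge* or a *variable*. As in the definition of substitution in Ref. [6], a pattern has at least two vertices.

A pattern $\pi$ *matches* a tree $T$ if $T$ can be obtained from $\pi$ as follows.

- Each wildcard edge receives a label in $\Lambda_?$.
- Each variable, say from $v$ to its child $v'$, is replaced by a tree with at least one edge. The root of this tree is identified with $v$, and one of its leaves with $v'$. The children of its root take the place of $v'$ among the children of $v$.

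The choices for different links are independent. The *language* $L(\pi)$ is the set of trees that $\pi$ matches.

**Definition 2** Let $\mathcal D$ be a nonempty finite set of trees and let $0<\sigma\le1$. A pattern $\pi$ is *$\sigma$-frequent* w.r.t. $\mathcal D$ if $|L(\pi)\cap\mathcal D|\ge\sigma|\mathcal D|$. It is *maximally $\sigma$-frequent* if, in addition, no $\sigma$-frequent pattern $\rho$ satisfies $L(\rho)\subsetneq L(\pi)$. We usually omit $\sigma$ and $\mathcal D$.

### 2.2 Patterns as Bracket Words

Traverse a pattern depth first, writing an opening bracket on descending a link and a closing bracket on returning. Use $(\ )$ for wildcard edges and $[\ ]$ for variables. This identifies patterns with nonempty balanced words.

**Definition 3** The *shadow* $\widehat T$ of a tree $T$ is the word obtained by regarding the edges labeled in $\Lambda_?$ as wildcard edges and all other edges as variables.

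A *frame* $\alpha\bullet\beta$ is a pattern with one leaf marked by $\bullet$. Substituting it for a variable replaces the opening bracket of the variable by $\alpha$ and the closing bracket by $\beta$. An *instance* of $\pi$ is obtained by simultaneously substituting a frame for each variable of $\pi$.

In this notation, Definition 1 reads

$$\pi\text{ matches }T\iff\widehat T\text{ is an instance of }\pi. \tag{1}$$

Indeed, passing to shadows turns the trees substituted for the variables into frames. Conversely, restoring the labels of $T$ turns the frames into trees and gives each wildcard edge of $\pi$ a label in $\Lambda_?$.

**Definition 4** A *move* rewrites one variable $[u]$, where $u$ is the possibly empty word between its two brackets, by one of the rules

$$\mathrm A:\ [u]\to[[u]],\qquad \mathrm B:\ [u]\to[\,][u],\qquad \mathrm C:\ [u]\to[u][\,],\qquad \mathrm D:\ [u]\to(u).$$

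We write $\to$ for one move, $\to^+$ for one or more, and $\to^*$ for zero or more. If $\pi\to^*\rho$, we say that $\pi$ *derives* $\rho$.

These are the four test replacements of Ref. [6]: they substitute one of the three frames consisting of two variables, or a single wildcard edge. The same rules turn frames into frames. Rules A–C lengthen the word, and rule D preserves its length and removes a variable. Hence $\to$ has no cycles.

**Example 1** The pattern $(\,)(())$ is the instance of $(\,)[\,]$ given by the frame $((\bullet))$. It is also reached by the moves

$$(\,)[\,]\to(\,)[[\,]]\to(\,)([\,])\to(\,)(()).$$

## 3. Enumeration of Maximally Frequent Patterns

### 3.1 Enumeration Algorithm

**All Maximally Frequent Ordered Wildcard Tree Patterns**
**Input:** A nonempty finite set $\mathcal D$ of trees and a threshold $0<\sigma\le1$.
**Assumption:** $\Lambda_?\subsetneq\Lambda$, and membership in $\Lambda_?$ is decidable.
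**Problem:** List the maximally $\sigma$-frequent patterns w.r.t. $\mathcal D$.

A *rightmost expansion* attaches a new last child, by a variable, to a vertex on the path from the root to the rightmost leaf. Thus adding the vertices of a variable-only pattern in preorder is a sequence of rightmost expansions. The algorithm of Ref. [6] is the following.

**Algorithm 1** GEN-MFOWTP

- **Step 1.** Search depth first from the pattern $[\,]$. If the current pattern is not frequent, discard it. Otherwise put it into $\Pi_1$ and continue with each of its rightmost expansions.
- **Step 2.** For each pattern in $\Pi_1$, process its variables in preorder. At each variable, follow the branch that leaves it unchanged. Also follow the branch that applies rule D to it, provided the result is frequent. Let $\Pi_2$ consist of $\Pi_1$ and all frequent patterns so obtained.
- **Step 3.** Delete from $\Pi_2$ every pattern from which a single move gives a frequent pattern. Output the rest.

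Frequency is decidable by (1), because shadows are computable and only finitely many choices of frames give an instance of a given length.

### 3.2 Correctness of the Enumeration Algorithm

**Lemma 1** In a pattern or frame without wildcard edges, attaching a new leaf by a variable to an unmarked vertex, at any position among its children, is a move.

*Proof.* If the new leaf has a next sibling, apply B to the variable leading to that sibling. If it has a previous sibling, apply C likewise. If it has neither, its parent was an unmarked leaf, written $[\,]$, and A turns this into $[[\,]]$. □

**Lemma 2** A pattern $\rho$ is an instance of $\pi$ if and only if $\pi\to^*\rho$. Hence, by (1), $\pi$ matches $T$ if and only if $\pi\to^*\widehat T$.

*Proof.* (*If part*) The frames $[\bullet]$ show that $\pi$ is an instance of itself. Every variable of an instance belongs to one of the substituted frames, so a move only changes that frame into another frame. Thus moves lead from instances to instances.

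(*Only-if part*) A move within a substituted frame is a move of the whole pattern, so it suffices to derive every frame from $[\bullet]$. Build the path from the root to the marked leaf by A. Attach the other vertices, parents first, by Lemma 1. Then create the wildcard edges by D. □

**Theorem 1** Under the assumption of Section 3.1, GEN-MFOWTP terminates and outputs exactly the maximally $\sigma$-frequent patterns w.r.t. $\mathcal D$.

*Proof.* By Lemma 2 and concatenation of derivations, $\pi\to^*\rho$ implies $L(\rho)\subseteq L(\pi)$. In particular,

$$\text{a pattern that derives a frequent pattern is frequent.} \tag{2}$$

Steps 1 and 2 keep only frequent patterns. These are no longer than the longest shadow of a tree in $\mathcal D$, so the algorithm terminates. Any frequent pattern can be built from $[\,]$ by rightmost expansions, followed by applications of D in preorder. By Lemma 1 this is a derivation, so by (2) no pattern along it is discarded. Hence $\Pi_2$ is the set of all frequent patterns.

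Let $\pi$ and $\rho$ be frequent. Label the variables of $\rho$ by $a$, and its wildcard edges, if any, by a word of $\Lambda_?$. Such a word exists when needed, since $\rho$ matches some tree. The resulting tree lies in $L(\rho)$ and has shadow $\rho$. So if $L(\rho)\subseteq L(\pi)$, Lemma 2 gives $\pi\to^*\rho$. Thus $L(\rho)\subseteq L(\pi)$ is equivalent to $\pi\to^*\rho$ for frequent patterns. As $\to$ has no cycles,

$$L(\rho)\subsetneq L(\pi)\iff\pi\to^+\rho. \tag{3}$$

Therefore $\pi$ fails to be maximally frequent exactly when a nonempty derivation leads from it to a frequent pattern. By (2), applied after the first move, this happens exactly when a single move does so. This is the condition for deletion in Step 3. □

## 4. Application to Hardness of Finding an Optimum Frequent Pattern

We next reprove Theorems 1 and 2 of Ref. [6], which concern the following problems.

**Maximum Tree-size** (resp. **Minimum Variable-size**)
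**Instance:** A nonempty finite set $\mathcal D$ of trees, a rational $0<\sigma\le1$, and a positive integer $K$.
**Question:** Does some maximally $\sigma$-frequent pattern have at least $K$ vertices (resp. at most $K$ variables)?

We use the NP-completeness of two problems on a graph $G$ and an integer $k$ [2, GT20 and GT2]. The first asks whether $G$ has an independent set of size at least $k$. The second asks whether $G$ has a maximal independent set, that is, an independent dominating set, of size at most $k$.

**Lemma 3** Given $\pi$ and $\widehat T$, one can decide in polynomial time whether $\pi$ matches $T$.

*Proof.* We describe the instances of $\pi$ by a context-free grammar. The productions $F::=\varepsilon\mid(F)F\mid[F]F$ generate all balanced words. Take a nonterminal $X_e$ for each link $e$. For a vertex $v$, let $U_v$ be the sequence of the nonterminals of the links from $v$ to its children. If $e$ has lower end $v$, put $X_e::=(U_v)$ when $e$ is a wildcard edge, and

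$$X_e::=(U_v)\mid[U_v]\mid(X_e)\mid[X_e]\mid FX_eF$$

when $e$ is a variable. The latter productions place an arbitrary frame around $U_v$. Thus $U_{\mathrm{root}}$ generates exactly the instances of $\pi$. Context-free membership is decidable in time polynomial in the sizes of the grammar and the word [3, Section 7.4], so (1) gives the claim. □

For a nonempty sequence $x=(x_1,\dots,x_r)$ of positive integers, let $S(x)$ be the variable-only pattern whose root has $r$ children, the $l$-th of which has $x_l-1$ children, all leaves. It has $\sum_l x_l$ variables and one more vertex than variables.

Let $G$ be a graph on $\{1,\dots,n\}$ with $n\ge2$, and let $s\ge1$ be an integer. We define the following sequences.

- The sequence $y^0$ has $n$ entries, all equal to $s+1$.
- For each edge $\{i,j\}$ with $i<j$, the sequence $y^{ij}$ has $n+1$ entries. Those at positions $i$ and $j+1$ equal $s$, and the others equal $s+1$.

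Let $\mathcal D_s(G)$ consist of the trees obtained from $S(y^0)$ and the $S(y^{ij})$ by labeling every link with $a$. For $s=1$ these are the trees of Ref. [4].

**Lemma 4** The $1$-frequent patterns w.r.t. $\mathcal D_s(G)$ are exactly the $S(x)$ such that all entries of $x$ are at most $s+1$ and one of the following holds:

- (i) $x$ has fewer than $n$ entries;
- (ii) $x$ has $n$ entries and $I(x)=\{l\mid x_l=s+1\}$ is independent in $G$.

*Proof.* Moves never decrease the height or remove a wildcard edge. So a derivation ending in $S(y)$ contains only patterns of the form $S(x)$. A move between two such patterns inserts an entry $1$ or increases an entry by $1$, and each such change is a move by Lemma 1. Hence $S(x)\to^*S(y)$ exactly when $x$ is entrywise at most some subsequence of $y$. We write this as $x\preceq y$.

By Lemma 2, we must find the $x$ with $x\preceq y^0$ and $x\preceq y^{ij}$ for all edges. The first condition says that $x$ has at most $n$ entries, each at most $s+1$. Assume this. If $x$ has fewer than $n$ entries, then $x\preceq y^{ij}$, because $y^{ij}$ has $n-1$ entries equal to $s+1$.

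Suppose $x$ has $n$ entries. If $x_i\le s$ or $x_j\le s$, then deleting position $j+1$ or $i$, respectively, shows that $x\preceq y^{ij}$. Conversely, if $x\preceq y^{ij}$, each $x_l$ is assigned to position $l$ or $l+1$. If $x_i=s+1$, it is assigned to $i+1$, so $x_j$ is assigned to $j+1$ and $x_j\le s$. Thus $x\preceq y^{ij}$ exactly when $\{i,j\}\not\subseteq I(x)$. □

**Theorem 2** Maximum Tree-size is NP-complete, even for $\sigma=1$ and trees of height at most two.

*Proof.* By (3) and finiteness, every frequent pattern derives a maximally frequent one, which has at least as many vertices. So the question is whether some frequent pattern has at least $K$ vertices. By (2) this pattern may be taken variable-only, and then labels do not affect matching. It is no larger than the largest input tree, so Lemma 3, with all labels changed to $a$, gives membership in NP.

For hardness, take $\mathcal D_n(G)$, $\sigma=1$ and $K=n^2+k+1$. In case (i) of Lemma 4, $\sum_l x_l\le(n-1)(n+1)<n^2$. In case (ii), $\sum_l x_l\le n^2+|I(x)|$. Every independent set attains this bound when the other entries are set to $n$. Hence the answer is yes exactly when $G$ has an independent set of size at least $k$. □

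**Theorem 3** Minimum Variable-size is NP-hard, even for $\sigma=1$ and trees of height at most two. It is NP-complete if membership in $\Lambda_?$ is decidable in polynomial time.

*Proof.* For membership in NP, compute the shadows, guess a pattern no larger than the largest input tree, and count its variables. Check its frequency and the test of Step 3 by Lemma 3.

For hardness, we ask for a maximal independent set of size at most $k\le n$. By adding a disjoint clique on four vertices and increasing $k$ by one, we may assume $k\le n-3$. Take $\mathcal D_1(G)$, $\sigma=1$ and $K=n+k$.

The patterns in case (ii) of Lemma 4 correspond bijectively to the independent sets $I$ and have $n+|I|$ variables. Derivability among them is inclusion of sets, and they derive no pattern of case (i). By (3), such a pattern is maximally frequent exactly when $I$ is maximal.

Every pattern in case (i) derives the frequent pattern $S(2,\dots,2)$ with $n-1$ entries. So only this one can be maximally frequent in case (i), and it has $2n-2>K$ variables. Hence the answer is yes exactly when $G$ has a maximal independent set of size at most $k$. □

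## 5. Application to Patterns with Tags and Keywords

### 5.1 Enumeration Algorithm

Fix a finite set of *tags* $t\in\Lambda$ and a finite set of *keywords* $/k/$ with $k\in\Lambda$. Put $\Lambda_t=\{t\}$, and let $\Lambda_{/k/}$ be the set of words in $\Lambda$ that contain $k$ as a substring. In a *tag tree pattern*, each link other than a variable carries a *symbol* $s$, which is "?", a tag or a keyword. In matching, this link receives a label in $\Lambda_s$. Maximal frequency is now defined among these patterns.

**Assumption** (as in Ref. [6]): The assumption of Section 3.1 holds, the union of the sets of all tags and keywords is a proper subset of $\Lambda_?$, and no tag lies in any $\Lambda_{/k/}$.

Call $s$ *narrower* than $r$ if $r$ is "?" and $s$ is not, or if $r=/k/$ and $s=/k'/$ with $k$ a proper substring of $k'$. The latter condition is equivalent to $\Lambda_{/k'/}\subsetneq\Lambda_{/k/}$. We add one rule, which creates no cycles:

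$$\mathrm E:\ \text{replace the symbol of one edge by a narrower symbol.}$$

The algorithm GEN-MFOTTP of Ref. [6] differs from Algorithm 1 in two places. In Step 2, whenever D gives a frequent pattern, it also tries every tag and keyword on the new edge and follows each frequent outcome. In Step 3 it tests the moves A–E. Here we read Procedures 9 and 10 of Ref. [6] as the correctness proof there does: all frequent outcomes are retained, and keywords are replaced by narrower ones.

### 5.2 Correctness of the Enumeration Algorithm

**Lemma 5** For tag tree patterns, $L(\rho)\subseteq L(\pi)$ if and only if $\pi$ derives $\rho$ by the rules A–E.

*Proof.* A tree $T$ now has several shadows. Its edges labeled outside $\Lambda_?$ become variables, and each other label $w$ is replaced by any symbol $r$ with $w\in\Lambda_r$. Frames are as before. As in (1), $\pi$ matches $T$ exactly when some shadow of $T$ is an instance of $\pi$. The proof of Lemma 2 never touches the edges of $\pi$, so this holds exactly when $\pi$ derives a shadow of $T$ by A–D.

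(*If part*) By this criterion the moves A–D do not enlarge the language. Neither does E, by the definition of matching.

(*Only-if part*) Choose $g_?\in\Lambda_?$ outside the sets of all tags and keywords, and put $g_t=t$ and $g_{/k/}=k$. By the assumption, $g_s\in\Lambda_r$ implies that $s$ equals $r$ or is narrower than $r$. Obtain $T$ from $\rho$ by labeling each variable with $a$ and each edge of symbol $s$ with $g_s$. Then $T\in L(\rho)\subseteq L(\pi)$, so $\pi$ derives a shadow $\tau$ of $T$. The pattern $\tau$ has the same shape and variables as $\rho$. Wherever $\rho$ has symbol $s$, it has a symbol $r$ with $g_s\in\Lambda_r$. Hence $\tau$ derives $\rho$ by E. □

**Theorem 4** Under the assumption of Section 5.1, GEN-MFOTTP terminates and outputs exactly the maximally $\sigma$-frequent tag tree patterns w.r.t. $\mathcal D$.

*Proof.* Lemma 5 and the absence of cycles give (2) and (3) for the rules A–E. There are finitely many symbols, and frequent patterns have bounded size, so the algorithm terminates. Every frequent pattern is built from $[\,]$ by rightmost expansions, followed by D and possibly E at each of its edges in preorder. By (2), Steps 1 and 2 discard no pattern on this derivation, so they produce exactly the frequent patterns. By (2) and (3), Step 3 deletes exactly those that are not maximally frequent. □

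## 6. Conclusions

We have shown that a wildcard tree pattern matches a tree exactly when four elementary rules rewrite it into the shadow of that tree. The correctness of GEN-MFOWTP follows under the original assumptions, because the algorithm both generates and tests patterns by these rules. The same description reduces the two hardness results to a comparison of integer sequences, and one additional rule covers tags and keywords.
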